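# Pooled quantile bounds and the optimal size of scenario groups for chance-constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grouping scenarios tightens the quantile bound of a chance-constrained program, but even optimal groups of unlimited size can leave a gap. We let each group violate some of its scenarios, pool the resulting optimal values, and ask how large the groups must be for the bound to lose only a factor $1+\delta$ in the risk level $\epsilon$. Consider programs with equally likely scenarios in which the optimal solution of every feasible subproblem is determined by at most $h$ scenarios. For fixed $h\ge2$, $0<\epsilon\le1/2$ and $0<\delta<1$, we prove that the worst-case group size under optimal grouping is
$$\Theta\Big(\delta^{-\frac{2h+2}{h+2}}\min\{\epsilon^{-1},\ \delta^{-(h-1)}\}\Big).$$
This is independent of the number of scenarios and stays bounded as $\epsilon\to0$. In contrast, for $\epsilon\le1/4$, random grouping can require size $\Omega(\epsilon^{-1}\delta^{-2})$. For convex programs in $d\ge3$ variables with a compact domain, the answer lies between the expressions for $h=d-1$ and $h=d$.

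**Key words:** chance-constrained programming; quantile bounds; scenario grouping; support constraints; discrepancy

## 1 Introduction

We study chance-constrained programs with $K$ equally likely scenarios:
$$\mathsf{CCP}:\qquad v^*_\epsilon:=\min\Big\{c^\top x:\ \sum_{k=1}^K\mathbb I(x\notin\mathcal F_k)\le K',\ \ x\in\mathcal X\subseteq\mathbb R^d\Big\},$$
where $\mathcal F_k$ is the feasible region of scenario $k$ and $K':=\lfloor\epsilon K\rfloor$.

The quantile bound [Song et al., 2014, Ahmed et al., 2017] is the $(K'+1)^{\rm th}$ largest optimal value among the single-scenario subproblems. Deng et al. [2020] replace single scenarios by disjoint groups of size at most $P$, and they optimize the grouping. In their experiments, the optimized bound improves quickly with $P$ and is far stronger than the bounds from heuristic groups. This raises a quantitative question. *How large must optimally chosen groups be for their subproblems to certify a nearly exact bound, and how much does optimizing save over grouping at random?*

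If every group must satisfy all of its scenarios, no size suffices (Example 1), because a group then accounts for at most one violation. We therefore solve each group subproblem with $0,1,2,\dots$ violations allowed, and we take the $(K'+1)^{\rm th}$ largest of all the values. This *pooled quantile bound* equals the classical bound for singleton groups and equals $v^*_\epsilon$ for a single group. For any grouping, it is at least the bound of Deng et al. [2020].

In this paper, we answer the question for the pooled bound, up to constant factors, in terms of the number $h$ of scenarios needed to determine a subproblem solution (Theorem 1). Optimizing the groups gives two gains over random grouping. The exponent of $1/\delta$ falls from $2$ to $2-2/(h+2)$, and the factor $1/\epsilon$ is capped at $\delta^{-(h-1)}$. One family of instances shows that neither gain can be improved. We are not aware of earlier work on this question. The results concern the quality of the best grouping, not the time needed to find it.

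Section 2 defines the bound, states the main theorem, and reviews related work. Section 3 constructs the groups. Section 4 gives the matching worst-case instances. Section 5 concludes.

## 2 Preliminaries and Literature on Grouping Bounds

### 2.1 The pooled quantile bound

Write $[K]=\{1,\dots,K\}$ and $V(x)=\{k:x\notin\mathcal F_k\}$. We assume that CCP is feasible. We fix a total order on $\mathcal X$ consistent with cost, and assume that every nonempty set $\mathcal X\cap\bigcap_{k\in S}\mathcal F_k$, $S\subseteq[K]$, has a least element $x(S)$.

**Definition 1** *CCP has* support number at most $h$ *if, whenever $x(S)$ exists, some $B\subseteq S$ with $|B|\le h$ has $x(B)=x(S)$. We call $B$ a* basis *of $S$.*

This is a version of Helly's dimension in scenario optimization [Calafiore, 2010]. If $\mathcal X$ is compact and convex, the $\mathcal F_k$ are closed and convex, and ties are broken lexicographically, then the support number is at most $d$. To see this, apply Helly's theorem to the sets $\mathcal F_k$, $k\in S$, together with the convex set of points preceding $x(S)$.

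For $G\subseteq[K]$ and an integer $b\ge0$, let
$$\phi(G,b):=\min\{c^\top x:\ |V(x)\cap G|\le b,\ x\in\mathcal X\},$$
with $\min\emptyset=+\infty$. A *grouping* is a partition $G_1,\dots,G_N$ of $[K]$, with $N$ unrestricted. Its pooled quantile bound $v^{\mathsf P}_\epsilon$ is the $(K'+1)^{\rm th}$ largest of the $K$ numbers
$$\phi(G_n,b),\qquad n=1,\dots,N,\quad 0\le b<|G_n|.$$
Deng et al. [2020] use only those with $b=0$.

Given $\rho>\min_{x\in\mathcal X}c^\top x$, call $x\in\mathcal X$ *cheap* if $c^\top x<\rho$, and define
$$\tau(G):=\min\{|V(x)\cap G|:\ x\text{ cheap}\}.$$

**Proposition 1** *We have $v^*_\epsilon\ge\rho$ if and only if $\tau([K])>\epsilon K$, and $v^{\mathsf P}_\epsilon\ge\rho$ if and only if $\sum_n\tau(G_n)>\epsilon K$. In particular, $v^{\mathsf P}_\epsilon\le v^*_\epsilon$.*

**Proof:** Both equivalences hold because $\phi(G,b)\ge\rho$ exactly when $b<\tau(G)$. The last claim follows from $\sum_n\tau(G_n)\le\tau([K])$. □

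In a *portfolio instance* [cf. Qiu et al., 2014], $\mathcal X$ is the unit simplex over a finite set of assets, and $\mathcal F_k=\{x:(\xi^k)^\top x\ge1\}$ for a 0-1 vector $\xi^k$. A portfolio satisfies a scenario exactly when every asset it holds does. All the minima above are then attained at single assets.

**Example 1** (Budgets are necessary.) Let $\epsilon\le1/2$ and $K'\ge2$. Take $2K'$ assets of cost 0 and one asset of cost 1 that satisfies every scenario. For $k\le2K'$, the only zero-cost asset satisfying scenario $k$ is the $k^{\rm th}$. The other scenarios are always satisfied. At most $K'$ disjoint groups have $\phi(G,0)=1$, so the bound without budgets is 0 for every grouping. Yet the optimal value is 1 even with $2K'-2$ violations allowed.

**Example 2** (Random grouping.) Let $\epsilon\le1/4$ and $0<\delta<1$. Take two assets of cost 0 that violate disjoint sets of $\lfloor(1+\delta)\epsilon K\rfloor+1$ scenarios, and one asset of cost $\rho=1$ that violates none. The support number is 2, and $v^*_{(1+\delta)\epsilon}=1$.

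Form uniformly random groups of size $P$, let $K\to\infty$, and put $\lambda=(1+\delta)\epsilon P$. The average of $\tau(G_n)$ tends in probability to $\lambda-\mathbb E|Y|/2$. Here $Y$ is a sum of $P$ independent symmetric $\{0,\pm1\}$ variables, with $\mathbb EY^2=2\lambda$ and $\mathbb EY^4\le2\lambda+12\lambda^2$. Hölder's inequality gives $\mathbb E|Y|\ge2\lambda/\sqrt{1+6\lambda}$. If $P<1/(12\epsilon\delta^2)$, the limit is therefore below $\epsilon P$, and $v^{\mathsf P}_\epsilon=0$ with probability tending to one.

We now state the main result. Define
$$\Phi_h(\epsilon,\delta):=\delta^{-\frac{2h+2}{h+2}}\min\{\epsilon^{-1},\ \delta^{-(h-1)}\}.$$

**Theorem 1** *For each $h\ge2$ there are $c_h,C_h>0$ such that the following hold for all $0<\epsilon\le1/2$ and $0<\delta<1$.*

*(a) Every CCP with support number at most $h$ has a grouping with group sizes at most $C_h\Phi_h(\epsilon,\delta)$ for which*
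$$v^*_{(1+\delta)\epsilon}\le v^{\mathsf P}_\epsilon\le v^*_\epsilon.\tag{1}$$

*(b) There is a feasible portfolio instance with support number at most $h$ for which no grouping with group sizes at most $c_h\Phi_h(\epsilon,\delta)$ satisfies (1). The same conclusion holds for some feasible chance-constrained linear program in $h+1$ variables with bounded $\mathcal X$.*

**Corollary 1** *For convex programs in $d\ge3$ variables, with compact $\mathcal X$ and closed $\mathcal F_k$, the worst-case group size needed for (1) lies between $c_{d-1}\Phi_{d-1}(\epsilon,\delta)$ and $C_d\Phi_d(\epsilon,\delta)$.*

### 2.2 Literature on grouping and splitting

Group subproblems are well established for expectation-based models; see the survey by Maggioni and Spinelli [2026]. For chance constraints, Ahmed et al. [2017] introduce the grouped relaxation, Deng et al. [2020] optimize its quantile bound, and Roland et al. [2023] refine and merge groups until the relaxation is exact. In these models a group is either enforced or dropped as a whole. Allowing violations within a random sample is standard [Luedtke and Ahmed, 2008, Campi and Garatti, 2011] and gives bounds that hold with high confidence. The pooled bound holds with certainty.

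Our proof of Theorem 1(a) first splits the scenarios and then thins each part. The closest splitting results come from discrepancy theory [Matoušek et al., 1993, Matoušek, 1995], which Lopez and Soberón [2026] recently applied to Tverberg partitions with tolerance. These results need bounded VC dimension, and their errors depend on the total number of elements. Convex scenarios can have unbounded VC dimension even in the plane. Proposition 2 needs only a bounded support number, and its error depends only on the number of violations per group.

The closest thinning result is Helly's theorem with tolerance [Montejano and Oliveros, 2011]. With a bound of Tuza [1985], it preserves $\tau(G)$ exactly using $O(\tau(G)^h)$ scenarios. Proposition 3 shows that $O(\tau(G))$ scenarios preserve any fixed fraction of it less than one.

We also borrow the sampling lemma [Gärtner and Welzl, 2001], the counting argument of Clarkson and Shor [1989], the use of sampling to bound packings [Haussler, 1995], and the combination of chaining with partial coloring [Matoušek, 1995].

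## 3 Constructing Small Groups

Fix $h\ge2$. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $h$. Fix $\rho$ as in Section 2.1, and let
$$\theta:=\frac{h}{2h+2}<\frac12 .$$
Call $S\subseteq[K]$ *blocking* if no cheap decision satisfies all of $S$. Note that deleting one scenario from $G$ lowers $\tau(G)$ by zero or one.

### 3.1 Nearly minimum violation sets

The first lemma is the known tolerance theorem, adapted to our setting.

**Lemma 1** *Every $G$ has a subset $A$ with $\tau(A)=\tau(G)$ and $|A|=O(\tau(G)^h)$.*

**Proof:** Suppose that a minimal blocking set $S$ has $|S|\ge h+2$. Choose $k\in S$ with $x(S\setminus k)$ last in the order, a basis $B$ of $S\setminus k$, and $k'\in S\setminus(B\cup\{k\})$. Then
$$x(B)\preceq x(S\setminus k')\preceq x(S\setminus k)=x(B).$$
Hence this cheap point satisfies all of $S$, a contradiction.

Thus $\tau(G)$ is the transversal number of a hypergraph with nonempty edges of size at most $h+1$, namely the minimal blocking subsets of $G$. Pad each edge to size $h+1$ with new vertices of its own, which changes no transversal number. Tuza [1985] proves that an $r$-uniform hypergraph with transversal number $t\ge1$ has a subfamily of edges with the same transversal number on at most $\binom{r+t-1}{r-1}+\binom{r+t-2}{r-1}$ vertices [see also Kim and Lew, 2021, Section 1]. Let $A$ consist of the original vertices of this subfamily. □

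For a set $G$ with $\tau:=\tau(G)\ge1$, define
$$\mathcal V:=\{V(x(S))\cap G:\ S\subseteq G\text{ not blocking}\}.$$
Counting bases gives $|\mathcal V|\le(|G|+1)^h$. For every cheap $x$, the set $V(x)$ contains the member of $\mathcal V$ given by $S=G\setminus V(x)$. Therefore
$$\tau(A)=\min_{V\in\mathcal V}|V\cap A|\qquad\text{for all }A\subseteq G.\tag{2}$$
The *slack* of $V\in\mathcal V$ is $s(V):=|V|-\tau\ge0$. Fix a member $V_0$ of slack zero. A *scale* is a number $t\in\{1,2,4,\dots\}$.

**Lemma 2** *For every scale $t$ there is a family $\mathcal N_t\subseteq\mathcal V$ of sets of slack at most $t$, such that each $V\in\mathcal V$ with $s(V)\le t$ has $|V\triangle W|\le6t$ for some $W\in\mathcal N_t$. Moreover, $|\mathcal N_t|\le4(12h\tau/t)^h$ for $t<\tau$, and $\mathcal N_t=\{V_0\}$ for $t\ge\tau$.*

**Proof:** For $t\ge\tau$ we have $|V\triangle V_0|\le2\tau+t\le3t$. For $t<\tau$, let $\mathcal N_t$ be a maximal family of sets of slack at most $t$ whose pairwise symmetric differences exceed $6t$. It remains to bound its size. Let $R$ contain each element of $G$ independently with probability $p=\min\{1,2h/t\}$.

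**(i) Approximation by a sample.** For $V\in\mathcal N_t$, put $y_V=x(R\setminus V)$, which is cheap, and $W=V(y_V)\cap G$. For $k\in G\setminus V$, let $E_k$ be the event that $x((R\setminus V)\setminus k)$ violates $k$. It is independent of the event $k\in R$. If both occur, then $k$ lies in every basis of $R\setminus V$. Hence $p\sum_k\mathbb P(E_k)\le h$.

If $k\in W\setminus V$, then $k\notin R$ and $E_k$ occurs. So $\mathbb E|W\setminus V|\le t/2$; when $p=1$ the set $W\setminus V$ is empty. With probability at least $1/2$ we thus have $|W\setminus V|\le t$. In that case $|W|\le3\tau$, and because $|W|\ge\tau$,
$$|V\setminus W|=|V|-|W|+|W\setminus V|\le2t.$$
Then $|V\triangle W|\le3t$. Distinct members of $\mathcal N_t$ for which this happens therefore have distinct points $y_V$.

Let $\mathcal Y(R)$ be the set of points $x(S)$, $S\subseteq R$, that violate at most $3\tau$ scenarios of $G$. We have shown that $|\mathcal N_t|\le2\,\mathbb E|\mathcal Y(R)|$.

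**(ii) Counting.** Form $R'$ by keeping each element of $R$ independently with probability $q=t/(12h\tau)$. For $y\in\mathcal Y(G)$, we have $x(R')=y$ exactly when $y\in\mathcal Y(R')$ and $R'\cap V(y)=\emptyset$. These events are independent, because the first involves only scenarios that $y$ satisfies. The second has probability at least $1-3\tau pq\ge1/2$. A basis survives with probability at least $q^h$, so
$$\mathbb P(x(R')=y)\ge\tfrac12q^h\,\mathbb P(y\in\mathcal Y(R)).$$
Summing over $y$ gives $\mathbb E|\mathcal Y(R)|\le2q^{-h}$. □

### 3.2 Splitting the scenarios

We use the partial coloring theorem of Lovett and Meka [2015]. Let $v_1,\dots,v_J\in\mathbb R^u$ and $\chi\in[-1,1]^u$, and let $\lambda_j\ge0$ satisfy
$$\sum_j e^{-\lambda_j^2/16}\le u/16.\tag{3}$$
Then some $\chi'\in[-1,1]^u$ has at least $u/2$ coordinates equal to $\pm1$ and satisfies $|v_j^\top(\chi'-\chi)|\le\lambda_j\|v_j\|_2$ for all $j$. (Their statement gives coordinates arbitrarily close to $\pm1$; this form follows by compactness.)

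**Lemma 3** *Every $G$ splits into two sets $A$, each with $|A|\le\lceil|G|/2\rceil$ and $\tau(A)\ge\tau(G)/2-C\tau(G)^\theta$.*

**Proof:** Assume $\tau=\tau(G)\ge1$ and put $\ell=\ln(2\tau)$. By Lemma 1 we may assume $|G|=O(\tau^h)$, since the omitted scenarios can be distributed evenly at the end. Thus $\ln|\mathcal V|=O(\ell)$.

**(i) Decomposition.** For each scale $t<\tau$ and each $W\in\mathcal N_t$, choose $W'\in\mathcal N_{2t}$ with $|W\triangle W'|\le12t$. Call $\mathbf 1_W-\mathbf 1_{W'}$ a *link* of scale $t$.

For each $V\in\mathcal V$, take the least scale $t\ge s(V)$ and choose $W\in\mathcal N_t$ with $|V\triangle W|\le6t\le12s(V)+6$. Call $\mathbf 1_V-\mathbf 1_W$ the *remainder* of $V$. Then $\mathbf 1_V$ is the sum of $\mathbf 1_{V_0}$, its remainder, and at most one link of each scale.

**(ii) Coloring.** Start from $\chi=0\in\mathbb R^G$. While the number $u$ of coordinates in $(-1,1)$ is at least 96, apply the partial coloring theorem to these coordinates. With $t_u:=C_0\tau u^{-1/h}$, use the following vectors and parameters:

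- $\lambda=0$ for $\mathbf 1_G$, for $\mathbf 1_{V_0}$, and for links of scale $t\ge t_u$;
- $\lambda=4\sqrt{(h+1)\ln(t_u/t)}$ for links of scale $t<t_u$;
- $\lambda=4\sqrt{\ln|\mathcal V|}$ for remainders.

By Lemma 2, the links contribute to the left side of (3) at most
$$O\big((\tau/t_u)^h\big)\Big(\sum_{t\ge t_u}(t_u/t)^h+\sum_{t<t_u}t/t_u\Big),$$
which is at most $u/32$ for a large constant $C_0$. The other vectors contribute at most $3\le u/32$. So (3) holds. Each round at least halves $u$, and there are $O(\ell)$ rounds.

**(iii) Error.** A link of scale $t$, restricted to $u$ coordinates, has squared norm at most $\min\{12t,u\}$. In one round, the links of a given $V$ therefore change $\chi^\top\mathbf 1_V$ by at most
$$O\Big(\sum_{t<t_u}\sqrt{\min\{t,u\}\ln(t_u/t)}\Big)=O\big(\min\{t_u^{1/2},(t_uu)^{1/4}\}\big).$$
Put $u_0=\tau^{2\theta}$, so that $t_u=C_0u_0(u/u_0)^{-1/h}$. The bound becomes
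$$O\Big(\tau^\theta\min\big\{(u/u_0)^{-\frac1{2h}},\ (u/u_0)^{\frac{h-1}{4h}}\big\}\Big).$$
It decays geometrically on both sides of $u_0$, so its sum over all rounds is $O(\tau^\theta)$. The remainder contributes in total $O(\ell^{3/2}\sqrt{s(V)+1})\le s(V)+O(\ell^3)$.

At the end $\chi^\top\mathbf 1_G=0$. Changing $O(1)$ coordinates makes $\chi$ a $\pm1$ vector whose color classes differ in size by at most one. Now $|\chi^\top\mathbf 1_V|\le s(V)+O(\tau^\theta)$ while $|V|=\tau+s(V)$. Each class thus contains at least $\tau/2-O(\tau^\theta)$ elements of every $V\in\mathcal V$, and (2) completes the proof. □

**Proposition 2** *Let $N$ be a power of two and $b=\tau([K])/N$. The scenarios split into $N$ sets $G_n$ with $|G_n|\le\lceil K/N\rceil$ and $\tau(G_n)\ge b-5Cb^\theta$.*

**Proof:** Apply Lemma 3 recursively, and let $b_i=\tau([K])/2^i$. The function $f(w)=\max\{0,w/2-Cw^\theta\}$ is convex and nonnegative with $f(0)=0$, so it is nondecreasing. If a set $G$ at depth $i$ has $\tau(G)\ge b_i-5Cb_i^\theta$, then each of its halves $A$ has
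$$\tau(A)\ge f(\min\{\tau(G),b_i\})\ge b_{i+1}-\tfrac72Cb_i^\theta\ge b_{i+1}-5Cb_{i+1}^\theta,$$
because $\frac72\sqrt2<5$. □

### 3.3 Thinning a group

**Proposition 3** *For every $G$ and $0<\eta\le1$, there is $A\subseteq G$ with*
$$\tau(A)\ge(1-\eta)\tau(G),\qquad|A|=O\big(\eta^{-(h-1)}\max\{\tau(G),\eta^{-3/2}\}\big).$$

**Proof:** Let $\tau=\tau(G)$. By Lemma 1 we may assume $|G|=O(\tau^h)$. This already suffices if $\tau\le C_0\eta^{-1-1/(2h)}$, where $C_0\ge1$ is a constant chosen below. Otherwise
$$\tau>C_0\quad\text{and}\quad\eta\tau\ge\tau^{1/(2h+1)}.\tag{4}$$
Put $\ell=\ln(2\tau)$.

**(i) One deletion step.** Let $A\subseteq G$ have $\tau(A)\ge1$, and let $t\le\tau$ be a scale. Define $\mathcal V$, the slacks, and the families of Lemma 2 with respect to $A$. Let $Z$ be the union of all members of $\mathcal N_{t'}$ over the scales $t'\ge t$. A member of $\mathcal N_{t'}$ has at most $12t'$ elements outside some member of $\mathcal N_{2t'}$. Since $h\ge2$,
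$$|Z|\le\tau+\sum_{t'\ge t}O\big(t'(\tau/t')^h\big)\le C_1\tau(\tau/t)^{h-1}=:M_t.$$
Every $V\in\mathcal V$ has $|V\setminus Z|\le6t+12s(V)$, by Lemma 2 at the least scale $t'\ge\max\{t,s(V)\}$.

Delete each element of $A\setminus Z$ independently with probability $1/24$. A binomial variable with mean $\mu$ exceeds $2\mu+a$ with probability at most $e^{-a}$. So, with probability greater than $47/48$, every $V\in\mathcal V$ loses at most $t+s(V)+O(\ell)$ elements. With probability at least $1/48$, at least a $1/48$ fraction of $A\setminus Z$ is deleted. Both events can therefore occur together. If $|A|>2M_t$, this step multiplies $|A|$ by at most $95/96$ and, by (2), lowers $\tau(A)$ by at most $t+O(\ell)$.

**(ii) Iteration.** Start from $A=G$. For $t=1,2,4,\dots,t^*$ in turn, repeat the step until $|A|\le2M_t$. Each scale takes $O(1)$ steps, so the total loss is at most $C_2(t^*+\ell^2)$ for a constant $C_2\ge1$.

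By (4), a large $C_0$ ensures $\eta\tau\ge4C_2\max\{1,\ell^2\}$. Let $t^*$ be the largest scale not exceeding $\eta\tau/(4C_2)$. The loss is then at most $\eta\tau/2$, which also keeps $\tau(A)\ge1$ throughout. The final size is at most $2M_{t^*}=O(\tau\eta^{-(h-1)})$. □

**Proof of Theorem 1(a):** Let $\rho=v^*_{(1+\delta)\epsilon}$. If $\rho=\min_{\mathcal X}c^\top x$, every grouping satisfies (1). Otherwise $\tau:=\tau([K])>(1+\delta)\epsilon K$. Since $(1-\delta/2)(1+\delta)\ge1$, Proposition 1 shows that it suffices to obtain $\sum_n\tau(G_n)\ge(1-\delta/2)\tau$.

Taking $C\ge1$ in Lemma 3, let
$$b_0=(20C/\delta)^{1/(1-\theta)}=\Theta\big(\delta^{-\frac{2h+2}{h+2}}\big).$$
If $\tau<b_0$, use $N=1$ group. Otherwise apply Proposition 2 with $N$ such that $b_0\le\tau/N<2b_0$. In both cases $b=\tau/N<2b_0$, and each group has $\tau(G_n)\ge(1-\delta/4)b$ and $|G_n|\le\lceil b/\epsilon\rceil$. This gives (1) with group sizes $O(b_0/\epsilon)$.

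For the other bound, delete scenarios from each group one at a time until $\tau(G_n)\le\lceil b\rceil$. Then apply Proposition 3 with $\eta=\delta/4$, and make every deleted scenario a singleton group. The sum of the values $\tau(G_n)$ is at least $(1-\delta/4)^2\tau\ge(1-\delta/2)\tau$. The group sizes are $O(b_0\delta^{-(h-1)})$, because $(2h+2)/(h+2)\ge3/2$. □

## 4 Worst-case Instances

Separate instances showing that splitting and thinning are each tight would not prove Theorem 1(b), because we need the product of their costs. Our instances couple the two. A group with few *pattern scenarios* is exposed to their fluctuations. A group with many of them must also hold many *block scenarios*. Section 4.1 defines these scenarios, Section 4.2 builds the two programs, and Section 4.3 bounds every grouping.

### 4.1 Sites and scenarios

We need a discrete form of the $\ell_1$–$\ell_2$ comparison for random subspaces [cf. Kashin, 1977].

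**Lemma 4** *There is an absolute constant $\kappa\in(0,1)$ such that, for every even $Q$, some $H\in\{\pm1\}^{Q\times Q}$ has zero column sums and satisfies*
$$\frac1Q\sum_s\Big|\sum_rn_rH_{rs}\Big|\ge\kappa\sqrt u$$
*for all $n\in\mathbb Z_+^Q$ with $u:=\sum_rn_r\le\kappa Q$.*

**Proof:** For each column independently, take a uniformly random perfect matching of the rows, and give the two rows of each pair opposite signs at random. Fix $n\ne0$ with $u\le Q/4$, and fix a column $s$.

Given the matching, $Y=\sum_rn_rH_{rs}$ is a weighted sum of independent random signs. Its variance is $\nu=\sum_{\{r,r'\}}(n_r-n_{r'})^2\le\|n\|_2^2$, and its fourth moment is at most $3\nu^2$. Each row in the support of $n$ is matched outside the support with probability at least $3/4$. Hence $\mathbb E\nu\ge\frac34\|n\|_2^2$, and $\nu\ge\|n\|_2^2/2\ge u/2$ with probability at least $1/2$. The Paley–Zygmund inequality then gives $\mathbb P(|Y|\ge\sqrt u/2)\ge1/24$.

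By the Chernoff bound, at least $Q/48$ columns have $|Y|\ge\sqrt u/2$, except with probability at most $e^{-Q/192}$. There are at most $(2e/\kappa)^{\kappa Q}$ vectors $n$. A union bound proves the claim for a sufficiently small $\kappa\le1/96$. □

Let $m$ be a large even integer, and set
$$Q=3m^h,\qquad z=\lfloor\sqrt Q\rfloor,\qquad D=2h(h+1)z.$$
Let $\Lambda_n$ be the set of the $n^h$ vectors in $\mathbb Z^{h+1}$ that have coordinate sum zero and first $h$ coordinates in $\{0,\dots,n-1\}$. Let $\Pi$ consist of the six vectors obtained by permuting the first three coordinates of $(-1,0,1,0,\dots,0)$. Each vector in $\Pi$ carries the sign of its permutation. We will use the following property.

(∗) *Each coordinate has the same distribution over the three vectors of sign $+1$ as over the three of sign $-1$.*

A *cell* is a vector $a=9g+3\pi+\sigma$ with $g\in\Lambda_m$ and $\pi,\sigma\in\Pi$. Reduction modulo 3 and 9 shows that this representation is unique. The six cells sharing $(g,\pi)$ form a *hexagon*, of type A if $\pi$ has sign $+1$ and of type B otherwise. There are $Q$ hexagons of each type, and we index those of each type by $s\in\mathbb Z_Q$.

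The *sites* of cell $a$ are the vectors $y=Da+f$ with $f\in\Lambda_z$. Since $|f_j|<hz<D/2$, the coordinate $y_j$ determines $a_j$. Also $|a_j|\le9hm$ and $|y_j|<10hmD$.

Given $1\le L\le6Qz^h$, divide the $6Qz^h$ sites of type B into $L$ *blocks* whose sizes differ by at most one. We prescribe two kinds of scenarios on the sites.

- There is one *pattern scenario* for each $r\in\mathbb Z_Q$. In hexagon $s$ of type A, it is violated on the cells with $\operatorname{sign}(\sigma)=H_{rs}$. In hexagon $s$ of type B, it is violated everywhere if $s-r\in\{1,\dots,Q/2-z\}$, and nowhere otherwise.
- For each block there are $z$ identical *block scenarios*, violated exactly on that block.

A site of type A violates $Q/2$ pattern scenarios and no block scenario. A site of type B violates $Q/2-z$ pattern scenarios and $z$ block scenarios.

### 4.2 Two realizations

Each program also has $M=\Theta(mQ)$ scenarios called *walls*, with $M$ independent of $L$. It has $10(M+Q)$ *anchors*, which every cheap decision violates, and any desired number of *void scenarios*, which are always satisfied.

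**Lemma 5** *There are a portfolio instance with support number at most $h$, and a chance-constrained linear program in $h+1$ variables with bounded $\mathcal X$, each with a level $\rho$ and the following properties.*

*(a) Every site is represented by a cheap decision with the prescribed violations. Whether it violates a given wall depends on one coordinate $y_j$ only. All sites violate the same total number $T$ of scenarios.*

*(b) Every cheap decision violates at least $T$ scenarios.*

*(c) Some decision of cost $\rho$ violates only walls.*

**Proof:** In both programs, a *coarse* wall is indexed by an integer $|i|\le9hm$ and has $Q$ copies. A *fine* wall is indexed by an integer $|i|\le10hmD$ and has $z$ copies. This gives $M=\Theta(mQ)$.

**(i) The portfolio instance.** For $j\le h$, the coarse walls are the statements "$a_j=i$" and the fine walls are the statements "$y_j=i$". A *description* gives, for each $j\le h$, either nothing, or $a_j$, or both $a_j$ and $y_j$.

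There is one asset for each description that matches at least one site, and its cost is the number of values given. It satisfies exactly the walls it states, and it violates all anchors. It violates a pattern or block scenario exactly when all matching sites do. One further asset has cost $\rho=2h+1$ and violates exactly the walls with $j=1$. Full descriptions represent the sites, so (a) and (c) hold.

A description that omits some $a_j$ violates at least $Q$ more walls than a site, which exceeds the $Q/2$ other violations it can save. A description that gives $a_1,\dots,a_h$ determines a cell, so it violates at least $Q/2-z$ pattern scenarios. If it is not full, it also violates at least $z$ more walls than a site. This proves (b).

To bound the support number, suppose first that a cheap asset satisfies $S$. The description stating just the walls in $S$, and the values $a_j$ they imply, then also satisfies $S$. It is the unique cheapest asset satisfying these walls, and at most one wall per coordinate determines it. This gives a basis of size at most $h$.

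Otherwise, if $x(S)$ exists, it is the expensive asset, and $S$ has no wall with $j=1$. If $S$ contains an anchor or two conflicting walls on one coordinate, these form a basis. If not, at most $h-1$ walls of $S$ imply all its walls. Either no site matches them, or all matching sites violate one common scenario of $S$. In both cases at most $h$ scenarios exclude every cheap asset, and they form a basis.

**(ii) The program in $h+1$ variables.** Represent site $y$ by $2^y=(2^{y_1},\dots,2^{y_{h+1}})$. For a set $E$ of sites, let
$$U(E)=\operatorname{conv}\{2^y:y\in E\}+\mathbb R^{h+1}_+.$$
Take $c=(1,\dots,1)$, $\rho=(h+1)2^{10hmD}$, and $\mathcal X=U(\text{all sites})\cap\{c^\top x\le\rho\}$. A pattern or block scenario has region $U(E)$, where $E$ is the set of sites prescribed to satisfy it. Anchors require $c^\top x\ge\rho$. For $j\le h+1$, the coarse walls are $x_j\le2^{Di+hz}$ and the fine walls are $x_j\le2^i$. The point with all coordinates equal to $\rho/(h+1)$ gives (c).

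The function $\sum_j\log_2x_j$ is strictly concave and increasing, and it vanishes at all sites. Hence $2^y\in U(E)$ only if $y\in E$, so sites have the prescribed violations.

Let $x$ be cheap. Choose $x'\le x$ in the convex hull of the points $2^y$, and put $y'_j=\log_2x'_j$ and $a'_j=\lceil(y'_j-hz)/D\rceil$. Then $\sum_jy'_j\ge0$, with equality only if $y'$ is a site. Also $\sum_ja'_j\ge-1/2$, and so $\sum_ja'_j\ge0$. Up to fixed additive terms, $x'$ violates $Q\sum_ja'_j$ coarse walls and $z\sum_j\lceil y'_j\rceil$ fine walls. Both sums vanish at sites, which completes (a). Moreover, $x$ violates at least as many walls of each kind as a site does.

If $x$ violates more coarse walls than a site, it violates at least $Q$ more, and (b) holds. Otherwise $\sum_ja'_j=0$ and $x$ violates the same coarse walls as $x'$. Therefore
$$\sum_jx_j2^{-Da'_j-hz}\le h+1.$$
Any cell $a\ne a'$ has $a_j\ge a'_j+1$ for some $j$. At its sites, the left side is at least $2^{D-2hz}>h+1$. It follows that $a'$ is a cell and that $x$ violates all pattern scenarios violated on it, of which there are at least $Q/2-z$.

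Finally, either $x$ violates at least $z$ more fine walls than a site, or $y'$ is a site and $x$ violates the same fine walls as $x'$. In the latter case $x=x'$. Both cases give (b). □

### 4.3 The loss of every grouping

**Proposition 4** *In either program, every grouping with group sizes at most $\kappa zL/4$ has*
$$\sum_n\tau(G_n)\le T-\kappa z/2.$$

**Proof:** Consider two ways of drawing a random site. The first chooses a uniform hexagon of type A, then a uniform cell among the three whose $\sigma$ has a sign specified for that hexagon, and then a uniform site in that cell. The second chooses a uniform site of type B.

By (∗), each coordinate $y_j$ has the same distribution in both cases, whatever signs are specified. So the expected number $w(G)$ of violated walls and anchors in $G$ is the same as well. The function $w$ is additive, and $w([K])+Q/2=T$.

Let $G$ be a group with $u$ pattern scenarios. We claim that
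$$\tau(G)\le w(G)+\frac u2-\frac{\kappa uz}{2Q}.\tag{5}$$

If $u\le\kappa Q$, use the first distribution, specifying in each hexagon the sign that violates fewer pattern scenarios of $G$. No block scenario is violated, so Lemma 4 gives $\tau(G)\le w(G)+u/2-\kappa\sqrt u/2$. Now (5) follows from $\sqrt u\ge u/\sqrt Q\ge uz/Q$.

If $u>\kappa Q$, use the second distribution. A pattern scenario is violated with probability $1/2-z/Q$, and a block scenario with probability at most $2/L$. Thus
$$\tau(G)\le w(G)+\frac u2-\frac{uz}Q+\frac{2|G|}L.$$
Now (5) follows from $2|G|/L\le\kappa z/2\le uz/(2Q)$.

Summing (5) over the groups proves the proposition. □

**Proof of Theorem 1(b):** We may assume that $\delta$ is below a small constant, since otherwise we can arrange $c_h\Phi_h<1$. We have $T=\Theta(m^{h+1})$ and $z=\Theta(m^{h/2})$. Let $m$ be the largest even integer with $\delta T\le\kappa z/4$. Then
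$$m=\Theta\big(\delta^{-\frac2{h+2}}\big),\quad T=\Theta\big(\delta^{-\frac{2h+2}{h+2}}\big),\quad z=\Theta(\delta T),\quad Qz^h=\Theta(\delta^{-h}).$$
Choose
$$L=\min\Big\{6Qz^h,\ \Big\lfloor\frac T{4\epsilon z}\Big\rfloor\Big\},\qquad K=\Big\lceil\frac{T-\kappa z/2}\epsilon\Big\rceil .$$
The scenarios that are not void number
$$11(M+Q)+zL\le1.1T+T/(4\epsilon)\le0.8T/\epsilon\le K,$$
so void scenarios can bring the total to $K$.

Since $M\le T/10\le\epsilon K$, Lemma 5(c) shows that the program is feasible. Since $z$ is large, we have $\epsilon K\le T$ and
$$(1+\delta)\epsilon K\le T-\kappa z/2+1+\delta T<T.$$
Lemma 5(b) therefore gives $v^*_{(1+\delta)\epsilon}\ge\rho$.

By Proposition 4, every grouping with sizes at most $\kappa zL/4$ has $\sum_n\tau(G_n)\le\epsilon K$, and hence $v^{\mathsf P}_\epsilon<\rho$. Finally,
$$zL=\Theta\big(T\min\{\delta^{-(h-1)},\epsilon^{-1}\}\big)=\Theta(\Phi_h(\epsilon,\delta)).\qquad\square$$

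Lemma 4 allows repeated rows. The lower bound therefore survives replicating every scenario equally often, so it holds for arbitrarily large $K$.

## 5 Conclusion

Allowing violations within groups gives a quantile bound whose loss in the risk level vanishes as the group size grows. For every fixed support number $h\ge2$, we determined the worst-case group size under optimal grouping up to constant factors. It has a better dependence on both $\epsilon$ and $\delta$ than random grouping can guarantee.

We leave three questions open: (i) whether convex programs in $d$ variables need groups of order $\Phi_{d-1}$, $\Phi_d$, or something in between; (ii) how the best constants grow with $h$, which matters for 0-1 programs, where $h$ can be large; and (iii) whether comparable groups can be found without enumerating bases, as our construction does.
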